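\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}

\title{Short Proofs for Bandits with Mean Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Sharma, Basu, Shanmugam and Shakkottai that locating the mean of a bounded random variable improves its subgaussian factor. We prove it in full by differentiating the log-moment generating function once. The factor turns out to be an average of the slope of the logistic curve, and this gives its exact value, both strict bounds on it, and its monotonicity in the mean. The mechanism is the one behind the Jaakkola--Jordan bound for logistic likelihoods. We also give a short proof of the resulting regret bound for the Global Under-Explore (GLUE) algorithm, with the remainder reduced from order $\log^{2/3}n$ to order $\log^{1/2}n$.
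\end{abstract}

\section{Introduction}

We consider an agent who repeatedly chooses among arms with rewards in $[0,1]$, and who is told an interval containing the mean of each arm. Every such reward is $\frac12$-subgaussian, and standard index policies explore at the rate this factor dictates. An arm known to have mean above $0.95$, say, fluctuates much less, and the agent should be able to explore less as a result.

Sharma, Basu, Shanmugam and Shakkottai \cite{sbss} make this precise. Their main theorem, on which both of their algorithms are built \cite[Theorem 3]{sbss}, expresses a subgaussian factor for mean $m\neq\frac12$ through a maximization problem, and places it strictly between $\sqrt{m(1-m)}$ and $\frac12$. Their proof takes nine lemmas. Shorter routes pass through the literature on the Kearns--Saul inequality, but these use higher derivatives and need separate arguments for the separate assertions.

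The intuition for a simpler proof is that exponentially tilting a Bernoulli variable translates its log-odds. In that coordinate, every mean $m$ leads to the same symmetric curve, and each assertion follows from the fact that this curve flattens away from its center. We make two contributions.

\textbf{Contribution 1: Subgaussian Factors from One Derivative:} We derive the theorem (Theorem~\ref{thm:sg} below) from a single identity whose sign can be read off. The proof does not distinguish $m<\frac12$ from $m>\frac12$, and uses no compactness argument, series expansion or outside inequality beyond the convexity of the exponential. It also shows that the factor is monotone on each side of $\frac12$, which is what one needs to pass from a known mean to bounds on the mean.

\textbf{Contribution 2: Regret of GLUE from One Tail Estimate:} We carry the simplification through to the regret bound for stochastic bandits \cite[Theorem 6]{sbss}. Theorem~\ref{thm:glue} recovers that bound, with a smaller remainder, from one estimate on the index of the best arm. The results of \cite{sbss} on linear bandits and confounded logs are not treated here.

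\subsection{Related Work}

The optimal subgaussian factor of a Bernoulli variable was stated by Kearns and Saul \cite{ks}. As noted in \cite{kc}, the same constant already appears in a tail bound of Hoeffding \cite{hoeffding}. Complete proofs have used convexity in the mean \cite{bk}, information-theoretic inequalities \cite[Section 3.4.3]{rs}, and unimodality of the function being maximized \cite{schlemm,amn}; see also \cite{bm,ma}. The value of the factor is therefore known, and our contribution concerns its proof. We compare the arguments in Section~\ref{sec:compare}.

The closest idea comes from a different line of work. Jaakkola and Jordan \cite{jj} bound the logistic log-likelihood by a tangent parabola, using convexity in the squared argument. De Leeuw and Lange \cite{dll} study such sharp parabolas for even functions $g$ with $g'(y)/y$ decreasing on $y>0$. After a translation, the inequality in our Lemma~\ref{lem:identity} is the Jaakkola--Jordan bound, and the symmetry behind it is the one used in those papers. We apply it to the subgaussian problem, and write its coefficient as an average so that the remaining assertions come with it.

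On the bandit side, the analysis in \cite{sbss} adapts \cite[Chapter 8]{ls}, which is also the source of the union bound in our Lemma~\ref{lem:best}. We take from \cite{ams} the idea of bounding the tail of the number of plays of an arm. Remainders of order $\sqrt{\log n}$ were obtained for kl-UCB in \cite{cgmms}, with a larger exploration function and a deviation inequality for random sample sizes. We need only the Chernoff bound for a fixed sample size.

\section{The Setting of Mean Bounds}

\noindent\underline{\em Subgaussian variables:} We call $X$ $\sigma$-subgaussian if $\expec[e^{x(X-\expec X)}]\le e^{\sigma^2x^2/2}$ for all real $x$. For $\sigma,\epsilon>0$, the Chernoff bound \cite[Corollary 5.5]{ls} says that the average $\bar X_r$ of $r$ independent copies satisfies, for either sign,
\begin{equation}\label{eq:chernoff}
\prob\big(\pm(\bar X_r-\expec X)\ge\epsilon\big)\le e^{-r\epsilon^2/(2\sigma^2)}.
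\end{equation}

\noindent\underline{\em Stochastic bandits:} Each of finitely many arms $k$ has an i.i.d.\ sequence of rewards in $[0,1]$, whose mean $\mu_k$ lies in a known interval $[l_k,u_k]\subseteq[0,1]$. In round $t$ the agent picks an arm $A_t$ and receives the next reward in its sequence. We write $\hat\mu_{k,r}$ for the average of the first $r$ rewards of arm $k$, and $T_k(n)$ for its number of plays in rounds $1,\dots,n$. As in \cite{sbss}, the best arm is unique and $\mu^*=\mu_1>\mu_2\ge\mu_3\ge\cdots$. With $\Delta_k=\mu^*-\mu_k$, the expected regret is $R_n=\sum_{k>1}\Delta_k\expec[T_k(n)]$.

\section{Improved Subgaussian Factors from One Derivative}

Let $X\in[0,1]$ have mean $m\in(0,1)$. Convexity gives $e^{xX}\le 1-X+Xe^x$, and so, as in \cite{hoeffding},
\begin{equation}\label{eq:chord}
\expec\big[e^{x(X-m)}\big]\le f_m(x):=me^{(1-m)x}+(1-m)e^{-mx}.
\end{equation}
To bound $f_m$ we introduce the logistic function, its average slope, and the log-odds of $m$:
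\begin{equation}\label{eq:defs}
p(y)=\frac{e^y}{1+e^y},\qquad v(y)=\int_0^1p'(sy)\,ds,\qquad b=\log\frac{m}{1-m}.
\end{equation}
Thus $p(b)=m$ and $p(y)=\frac12+yv(y)$. The slope $p'(y)=p(y)(1-p(y))=1/(2+2\cosh y)$ is positive, even and strictly decreasing in $|y|$. Hence \emph{$v$ is also positive, even and strictly decreasing in $|y|$}.

\begin{lemma}\label{lem:identity}
For all $m\in(0,1)$ and $x\in\mathbb{R}$,
\[
\frac{v(b)x^2}{2}-\log f_m(x)=\int_{|b|}^{|b+x|}y\,\big(v(b)-v(y)\big)\,dy\ \ge\ 0,
\]
and the integral vanishes exactly when $x\in\{0,-2b\}$.
\end{lemma}

The main theorem follows from this lemma. At $x=0$, the ratio $\frac{2}{x^2}\log f_m(x)$ is read as its limit $m(1-m)$.

\begin{theorem}\label{thm:sg}
Suppose $X$ takes values in $[0,1]$ and has mean $m\in(0,1)\setminus\{\frac12\}$. Then the maximum
\[
\sigma^2=\max_{x\in\mathbb{R}}\frac{2}{x^2}\log f_m(x)
\]
exists, $X$ is $\sigma$-subgaussian, and $\sqrt{m(1-m)}<\sigma<\frac12$. Moreover, the only maximizer is $x=-2b$, and
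\[
\sigma^2=v(b)=\frac{2m-1}{2\log\frac{m}{1-m}}.
\]
\end{theorem}

The first sentence of the conclusion is \cite[Theorem 3]{sbss}, and the second is the formula of \cite{ks}. Now put $c(m)=v(b)$ for $m\in(0,1)$ and $c(0)=c(1)=0$. The monotonicity of $v$ yields \cite[Corollary 3.1]{sbss}.

\begin{corollary}[Factors from mean bounds]\label{cor:bounds}
Suppose $X$ takes values in $[0,1]$ and $\expec X\in[l,u]\subseteq[0,1]$. Then $X$ is $\frac12$-subgaussian. It is $\sqrt{c(l)}$-subgaussian if $l>\frac12$, and $\sqrt{c(u)}$-subgaussian if $u<\frac12$.
\end{corollary}

All three statements are proved in Appendix~\ref{apx:sg}.

\subsection{Key Ideas}

\noindent\textbf{1. The error has an odd derivative:} As a function of $y=b+x$, the gap between the parabola and $\log f_m$ has derivative $y(v(b)-v(y))$. The gap is therefore even in $y$ and smallest at $y=\pm b$. The point $y=b$ is the trivial contact at $x=0$, and its mirror image is the maximizer.

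\noindent\textbf{2. The factor is an average:} The number $v(b)$ averages $p'$ between $0$ and $b$, and along the way $p'$ falls from $\frac14$ to $m(1-m)$. Both strict bounds say that this average lies between its endpoint values.

\subsection{Comparisons and Discussions}\label{sec:compare}

\noindent\textbf{Proofs through the Kearns--Saul inequality:} The shortest earlier proof of this inequality that we know is that of Berend and Kontorovich \cite[Theorem 4 in the arXiv version]{bk}. It rescales $x$ by the maximizer, differentiates twice in $m$ an expression involving $((1-m)/m)^{2s}$, and recognizes the result as a perfect square, by a calculation left to the reader. To reach Theorem~\ref{thm:sg}, one must then check the case of equality and prove two inequalities for the logarithm. Corollary~\ref{cor:bounds} takes a further monotonicity argument. The proofs in \cite{schlemm,amn} establish more, namely that the ratio is unimodal, through sign analyses of higher derivatives. In our proof the only calculation is the derivative of $\log(1-m+me^x)$, together with the formula $p'=p(1-p)$.

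\noindent\textbf{Proofs that avoid the formula:} One can also assemble \cite[Theorem 3]{sbss} from three arguments. Compactness gives a maximizer \cite[Lemma A.1]{amn}, a nonzero third cumulant gives the lower bound \cite[Proposition 3.2]{amn}, and a strict form of Hoeffding's lemma gives the upper bound. This route uses three derivatives of $\log f_m$ and does not give the corollary. Lemma~\ref{lem:identity} and the definition of $v$ replace all three arguments.

\section{Global Under-exploration from One Tail Estimate}

We now turn to the GLUE algorithm of \cite{sbss}, which has two phases. Let $l_{max}=\max_kl_k$.

\noindent\textbf{Pruning Phase:} Arms with $u_k<l_{max}$ are discarded. The best arm survives, since $u_1\ge\mu^*\ge l_{max}$. From here on, only the surviving arms are numbered, and we assume there are at least two, as otherwise $R_n=0$.

\noindent\textbf{Learning Phase:} If $l_{max}>\frac12$, set $\psi_k^2=c(l_{max})$ for every arm. Otherwise set $\psi_k^2=c(u_k)$ when $u_k<\frac12$, and $\psi_k^2=\frac14$ when $u_k\ge\frac12$. With $f(t)=1+t\log^2t$, the arm played in round $t$ is any maximizer of
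\[
U_k(t-1)=\min\left\{u_k,\ \hat\mu_{k,r}+\sqrt{\frac{2\psi_k^2\log f(t)}{r}}\right\},\qquad r=T_k(t-1).
\]
For $r=0$ the second entry is read as $+\infty$, so an unplayed arm has index $u_k$.

\subsection{Key Ideas}

\noindent\textbf{1. Only the best arm needs the right factor:} Since $\mu^*\in[l_{max},u_1]$, Corollary~\ref{cor:bounds} shows that arm 1 is $\psi_1$-subgaussian. For the other arms the factor $\frac12$ is enough. Note also that $\psi_k\le\frac12$ for all $k$.

\noindent\textbf{2. Counting on the square-root scale:} The bonus of arm $k$ falls below its gap once $\Delta_k\sqrt{T_k}$ passes $\psi_k\sqrt{2\log f(n)}$. Discounting one play, we show that the overshoot has second moment at most $6$. This removes the accuracy parameter that is optimized in \cite{sbss,ls}, as well as the counting lemma \cite[Lemma 8.2]{ls}.

\subsection{Regret of GLUE}

\begin{theorem}\label{thm:glue}
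For all $n\ge1$ and $k>1$, GLUE satisfies
\begin{align}
\expec[T_k(n)]&\le\frac{4\psi_1^2}{(\mu^*-u_k)^2}&&\text{if }u_k<\mu^*,\label{eq:clipped}\\
\expec[T_k(n)]&\le1+\frac{\big(\psi_k\sqrt{2\log f(n)}+\sqrt6\,\big)^2}{\Delta_k^2}&&\text{in all cases.}\label{eq:general}
\end{align}
Let $K_1(\delta)=\{k>1:\mu^*>u_k+\delta\}$ and $K_2(\delta)=\{k>1:\mu^*\le u_k+\delta\}$. Then for every $\delta>0$,
\begin{equation}\label{eq:regret}
R_n\le\sum_{k\in K_1(\delta)}\frac{5\psi_1^2\Delta_k}{(\max\{\delta,\mu^*-u_k\})^2}
+\sum_{k\in K_2(\delta)}\left(\Delta_k(1+q(n))+\frac{5\psi_1^2+2\psi_k^2\log f(n)}{\Delta_k}\right),
\end{equation}
where $q(n)=\big(4(\log f(n))^{2/3}+10\big)/\Delta_2^2$. Finally,
\begin{equation}\label{eq:asymptotic}
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{k\in K_2(0)}\frac{2\psi_k^2}{\Delta_k}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
The index of the best arm is unlikely to fall $\epsilon$ below $\mu^*$ in any round from $t$ on. An arm with $u_k<\mu^*$ is played only when such a fall occurs. Any suboptimal arm overshoots only if such a fall occurs or if its empirical mean, at one fixed sample size, is too large. Summing or integrating these tails gives the result. Appendix~\ref{apx:glue} contains the complete proof.
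\end{proof}

\subsection{Comparisons and Discussions}

Inequalities \eqref{eq:regret} and \eqref{eq:asymptotic} form \cite[Theorem 6]{sbss}. There $q(n)$ is specified as $\Theta((\log f(n))^{2/3})$, and the proof supplies constants that depend on the gaps, as ours do. The bound \eqref{eq:general} has the same leading term and a remainder of order $\sqrt{\log n}/\Delta_k^2$, so the exponent $\frac23$ is not a feature of the algorithm.

\section{Conclusion}

We proved the subgaussian theorem of \cite{sbss} by writing the squared factor as an average slope of the logistic curve, and derived the regret bound of GLUE from it with one tail estimate. The closed form also means that the algorithms of \cite{sbss} can set their exploration rates without numerical maximization. We have not tried to optimize the constant $\sqrt6$, and we do not know whether the order of the remainder in \eqref{eq:general} is sharp for GLUE.

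\appendix

\section{Proofs of the Subgaussian Bounds}\label{apx:sg}

Recall from \eqref{eq:defs} that $p(b)=m$, that $p(y)=\frac12+yv(y)$, and that $v$ is even and strictly decreasing in $|y|$.

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Since $\log f_m(x)=\log(1-m+me^x)-mx$,
\[
(\log f_m)'(x)=\frac{me^x}{1-m+me^x}-m=p(b+x)-p(b)=(b+x)v(b+x)-bv(b).
\]
Subtract this from $v(b)x$ and integrate from $0$, where $\log f_m$ vanishes:
\[
\frac{v(b)x^2}{2}-\log f_m(x)=\int_b^{b+x}y\,\big(v(b)-v(y)\big)\,dy.
\]
The integrand is odd, so both limits may be replaced by their absolute values. For $y>0$ it has the sign of $y-|b|$. The integral is therefore positive unless $|b+x|=|b|$, in which case it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Here $b\ne0$, so $p'(b)<p'(sb)<p'(0)$ for $0<s<1$. Averaging over $s$ gives
\[
m(1-m)<v(b)<\tfrac14.
\]
By Lemma~\ref{lem:identity}, the ratio $\frac{2}{x^2}\log f_m(x)$ equals $v(b)$ at $x=-2b$ and is smaller at every other $x\ne0$. Its value $m(1-m)$ at $x=0$ is smaller too. Thus $\sigma^2=v(b)=(m-\frac12)/b$. By \eqref{eq:chord} and the lemma, $X$ is $\sigma$-subgaussian.
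\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
Let $m=\expec X$. Then $X$ is $\sqrt{c(m)}$-subgaussian: use \eqref{eq:chord} and Lemma~\ref{lem:identity} if $0<m<1$, and note that $X$ is almost surely constant otherwise. As $|m-\frac12|$ grows, so does $|b|$, and hence $c(m)$ decreases from $c(\frac12)=\frac14$. In particular $c(m)\le c(l)$ if $l>\frac12$, and $c(m)\le c(u)$ if $u<\frac12$.
\end{proof}

\section{Proof of the Regret Bound for GLUE}\label{apx:glue}

We start with the tail estimate for the best arm.

\begin{lemma}\label{lem:best}
For $t\ge1$ and $\epsilon>0$, let $B(t,\epsilon)$ be the event that $U_1(s-1)\le\mu^*-\epsilon$ in some round $s\ge t$. Then
\[
\prob\big(B(t,\epsilon)\big)\le\frac{2\psi_1^2}{\epsilon^2f(t)}.
\]
\end{lemma}

\begin{proof}
Since $u_1\ge\mu^*$ and $f$ is increasing on $[1,\infty)$, the event implies that
\[
\mu^*-\hat\mu_{1,r}\ge\epsilon+\sqrt{2\psi_1^2\log f(t)/r}\qquad\text{for some }r\ge1.
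\]
Arm 1 is $\psi_1$-subgaussian by Corollary~\ref{cor:bounds}, because $\mu^*\in[l_{max},u_1]$. If $\psi_1=0$, its rewards are constant and the event has probability zero. Otherwise, by \eqref{eq:chernoff}, a given $r$ contributes at most $e^{-r\epsilon^2/(2\psi_1^2)}/f(t)$. Sum over $r$, using $\sum_{r\ge1}e^{-r\lambda}\le1/\lambda$ for $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
\textbf{Arms with $u_k<\mu^*$.} Put $\epsilon=\mu^*-u_k$. Playing arm $k$ in round $s$ requires $U_1(s-1)\le u_k=\mu^*-\epsilon$. This fails for $s=1$, as $U_1(0)=u_1$. So the $j$-th play, if there is one, occurs in a round $s\ge j+1$ and implies $B(j+1,\epsilon)$. Therefore
\[
\expec[T_k(n)]=\sum_{j\ge1}\prob(T_k(n)\ge j)\le\frac{2\psi_1^2}{\epsilon^2}\sum_{t\ge2}\frac1{f(t)}.
\]
The last sum is at most $\frac1{f(2)}+\int_2^\infty\frac{dt}{t\log^2t}=\frac1{f(2)}+\frac1{\log2}<0.52+1.45<2$. This proves \eqref{eq:clipped}.

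\medskip
\noindent\textbf{Any suboptimal arm.} Write $z_+=\max\{z,0\}$, and set
\[
a=\psi_k\sqrt{2\log f(n)},\qquad N=(T_k(n)-1)_+,\qquad Z=\big(\Delta_k\sqrt N-a\big)_+.
\]
Fix $y\ge2$, and let $r=\lceil(a+y)^2/\Delta_k^2\rceil$ and $\epsilon=y/(2\sqrt r)$. Then $r\ge y^2$ and $a/\sqrt r\le\Delta_k-2\epsilon$.

If $Z\ge y$, then $N\ge r$, so arm $k$ has its $(r+1)$-th play in a round $s$ with $r<s\le n$. In that round,
\[
U_1(s-1)\le U_k(s-1)\le\hat\mu_{k,r}+\frac a{\sqrt r}\le(\hat\mu_{k,r}-\mu_k)+\mu^*-2\epsilon.
\]
Hence either $\hat\mu_{k,r}-\mu_k\ge\epsilon$ or $B(r,\epsilon)$ occurs. Apply \eqref{eq:chernoff} with $\sigma=\frac12$ to the first event and Lemma~\ref{lem:best} to the second. Since $\psi_1^2\le\frac14$ and $f(r)\ge r\log^2r\ge4r\log^2y$,
\[
\prob(Z\ge y)\le e^{-y^2/2}+\frac{8\psi_1^2r}{y^2f(r)}\le e^{-y^2/2}+\frac1{2y^2\log^2y}.
\]
Bounding the probability by $1$ for $y<2$, we get
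\[
\expec[Z^2]=\int_0^\infty2y\,\prob(Z\ge y)\,dy\le4+2e^{-2}+\frac1{\log2}<6.
\]
Thus $\expec[Z]\le\sqrt6$ and $\Delta_k^2\,\expec[N]\le\expec[(a+Z)^2]\le(a+\sqrt6)^2$. As $T_k(n)\le1+N$, this proves \eqref{eq:general}.

\medskip
\noindent\textbf{Putting it together.} Let $L=\log f(n)$. Expanding \eqref{eq:general} and using $\psi_k\le\frac12$ gives
\[
\Delta_k\expec[T_k(n)]\le\Delta_k+\frac{2\psi_k^2L+\sqrt{12L}+6}{\Delta_k}.
\]
Also $\sqrt{12L}+6\le4L^{2/3}+10\le\Delta_k^2q(n)$, because $\sqrt L\le1+L^{2/3}$ and $\Delta_k\ge\Delta_2$. Use this bound on $K_2(\delta)$, and use \eqref{eq:clipped} on $K_1(\delta)$, where $\max\{\delta,\mu^*-u_k\}=\mu^*-u_k$. Summing gives \eqref{eq:regret}. Finally, the arms in $K_1(0)$ contribute a bounded amount by \eqref{eq:clipped}, and $L/\log n\to1$. The last display, summed over $K_2(0)$, then gives \eqref{eq:asymptotic}.
\end{proof}

\end{document}
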